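# LABELS ADD, HISTORIES MULTIPLY: OPEN-WORLD ADAPTATION UNDER JOINT CHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An image reaches a forensic detector through a generator and several processing stages, all of which may be new. Robustness to each change alone does not imply robustness to their combination. We prove that *the ability to adapt* does compose when the stages vary independently. Given any learners that handle one stage at a time, we obtain a learner that handles all stages together from anonymous past data. Its label cost is governed by the sum of their label costs, and its history cost by the product of their history costs. We then determine the minimax rate when the optimal decisions span at most $r_i$ dimensions along stage $i$, in a subspace that depends arbitrarily on the other stages. For $k$ stages, $d$ Gaussian features, $T$ past windows, and $n\le d$ labels per window, the AUROC gap is

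$$\frac{r_1+\cdots+r_k}{n}+\left(\frac{d\,r_1\cdots r_k}{nT}\right)^{1/k},$$

truncated at one, up to logarithms and a factor $k^2$. No shared space, tensor structure, or commutation condition is assumed. The corresponding log-loss guarantee holds for arbitrary image distributions and nonlinear representations. A learner that retains only a shared space and pooled moments can need exponentially more labels.

## 1 INTRODUCTION

A deployed forensic detector faces a chain of changes. A new generator produces an image, a new platform compresses it, and a new device recaptures it. The combinations multiply with each stage, so history covers few of them.

Anonymous (2027) formulate the resulting problem: what should be retained from finite history so that a new combination needs few labels? They show that a direction that survives each change separately can fail under both. Their positive result for joint changes places every class contrast in one low-dimensional space, which every covariance and processing operator must preserve together with its complement. The case in which the stages interact freely is left open.

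We ask whether adaptation itself composes. Suppose that we can adapt to new generators when processing is fixed, and to new processing when the generator is fixed. Can we then adapt when both are new? There are two obstacles. What was learned under one processing chain may be useless under the next. Also, history arrives without identities, and no two past windows need share any stage.

The answer is yes, provided that the stages vary independently. We make three contributions.

- **Composition.** Arbitrary single-stage learners yield a joint learner. Their errors add, their labels add, and their histories multiply (Section 3.2).
- **Minimax rate.** We determine the rate for decisions that are low-dimensional along each stage separately (Section 3.3). The learner retains a prior over decisions, and its guarantee is distribution-free (Section 4).
- **Sharpness.** The accuracy factor in the label cost and the product in the history cost are both necessary. Pooled moments can require order $r^k$ labels where $O(kr\log k)$ suffice (Section 5).

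## 2 RELATED WORK

**Shared representations.** Meta-learning theory usually assumes one representation that serves every task. The label cost is then its dimension (Baxter, 1997; Du et al., 2021; Tripuraneni et al., 2021). Cai et al. (2026) give sharp rates for estimating such a subspace. In our setting, the span of all decisions can be the whole feature space even when every $r_i=2$.

**Tasks indexed by several factors.** Multilinear methods assume a global low-rank tensor and observe task indices or descriptors (Romera-Paredes et al., 2013; Deng et al., 2022; Feng et al., 2022). Abedsoltan et al. (2025) assume a known autoregressive rule for composing subtasks. We assume no rule for how stages combine, and we observe no indices. Axis-wise dimensions also control learning on product spaces (Livni & Mansour, 2019; Coregliano & Malliaris, 2024; Holzman et al., 2026). There the product space is the observed input space. Here it is a hidden space of tasks.

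**Information-theoretic tools.** For a *known* environment, subadditivity of information across independent stages is the classical multiple-access inequality (Cover & Thomas, 2006). Our task is to preserve it when the environment must be learned. We use the pinning idea (Montanari, 2008; Raghavendra & Tan, 2012) and its variance form (Barak et al., 2011). The final prediction step uses progressive mixtures (Yang & Barron, 1999) at two levels, in the manner of Baxter (1997) and Alquier et al. (2017).

## 3 LEARNING FROM HISTORY UNDER JOINT CHANGES

### 3.1 Setting and Learning Objective

**Worlds and environments.** A *world* $\omega=(\omega_1,\dots,\omega_k)$ specifies $k$ stages, such as a source and $k-1$ processing steps. It determines a law $P_\omega$ for an image $X$ and a balanced label $y\in\{-1,+1\}$. An *environment* $\mathcal E$ consists of the family $(P_\omega)$ and a product law $\nu=\nu_1\otimes\cdots\otimes\nu_k$. Stage sets may be infinite. All spaces are standard Borel and all maps are measurable. We write $\omega_{-i}$ for all stages except $i$. A *window* is $n$ independent labeled examples from one world.

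**The joint problem.** The learner receives $T\ge1$ past windows and one current window. Their worlds are drawn independently from $\nu$, and none is revealed. When the stage laws have no atoms, every stage of the current world is new.

**The stage-$i$ problem.** One hidden value $\omega_{-i}$ is drawn and shared by all past and current windows. Only $\omega_i$ is redrawn.

**Detection quality.** $\operatorname{Gap}_\omega(f)$ is the optimal AUROC in world $\omega$ minus the AUROC of the score $f$. Expectations cover all worlds and samples. A *unit-signal world* has $X\mid y\sim\mathcal N(y\theta,I_d)$ with $\|\theta\|=1$ and $d\ge2$. This is the current-world model in the label separation of Anonymous (2027).

### 3.2 Adaptation Composes

**Theorem 1 (Labels add, histories multiply).** *Consider a class of environments in which $\mathrm{KL}(P_\omega\|Q)\le b$ for all worlds and a common reference law $Q$. Suppose that for each $i$, some learner for the stage-$i$ problem uses $T_i\ge1$ past windows and $n_i\le n$ current examples, and achieves $\mathbb E\,\mathrm{KL}(P_\omega\|\widehat P_i)\le\alpha_i$ throughout the class. Then some learner for the joint problem achieves, throughout the class,*

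$$\mathbb E\,\mathrm{KL}(P_\omega\|\widehat P)\le 3\sum_{i=1}^k\alpha_i+\frac{3b}{n}\sum_{i=1}^k n_i+\frac{b\,(k+1)^{k-1}}{T}\prod_{i=1}^kT_i. \tag{1}$$

The image distributions and the single-stage learners are otherwise arbitrary. In any world, the resulting AUROC gap is at most $\sqrt{8\,\mathrm{KL}}$ (Lemma 2). In unit-signal worlds, both the hypothesis and the conclusion can be stated in AUROC.

**Corollary 1 (AUROC composition).** *In a class of unit-signal environments, suppose that the single-stage learners output arbitrary scores with expected gaps at most $\alpha_i$. Then some joint learner has*

$$\mathbb E\operatorname{Gap}\le C\Big[\sum_i\alpha_i+\frac1n\sum_i n_i+\frac{(k+1)^{k-1}}{T}\prod_iT_i\Big], \tag{2}$$

*where $C$ is an absolute constant.*

The negative result of Anonymous (2027, Proposition 8) concerns a fixed direction at one chosen combination. Corollary 1 permits relearning and averages over combinations.

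### 3.3 The Minimax Rate Without a Shared Space

Let $X\mid y\sim\mathcal N(\mu_\omega+y\theta_\omega,\Sigma_\omega)$ in $\mathbb R^d$. For a fixed $\kappa\ge1$, assume

$$\kappa^{-1}I\preceq\Sigma_\omega\preceq\kappa I,\qquad \|\mu_\omega\|\le\kappa,\qquad \kappa^{-1}\le\|\theta_\omega\|\le\kappa.$$

The environment has *stage ranks* at most $(r_1,\dots,r_k)$ if

$$\dim\operatorname{span}\{\Sigma_\omega^{-1}\theta_\omega:\ \omega_i\text{ varies}\}\le r_i\quad\text{for every } i \text{ and every } \omega_{-i}. \tag{3}$$

The spans are unknown and may depend arbitrarily on $\omega_{-i}$. The shared-space conditions of Anonymous (2027, Corollary 4) give the special case in which all these spans lie in one small space.

Let $\mathfrak M$ be the minimax expected gap in the joint problem over these environments. The infimum includes all measurable learners and scores.

**Theorem 2 (Minimax rate under joint changes).** *Let every $r_i\ge2$, and put $R=r_1\cdots r_k$. For all $n,T\ge1$,*

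$$\mathfrak M\le C_\kappa\left[\frac1n\sum_i r_i\log\Big(e+\frac n{r_i}\Big)+k^2\Big(\frac{dR\log(en)}{nT}\Big)^{1/k}\right]. \tag{4}$$

*If $d\ge\max\{n,2\}$, then, even for unit-signal worlds,*

$$\mathfrak M\ge c\min\left\{1,\ \frac1n\sum_i r_i+\Big(\frac{dR}{nT}\Big)^{1/k}\right\}. \tag{5}$$

*The constant $C_\kappa$ depends only on $\kappa$, and $c>0$ is absolute.*

For fixed $k$ and up to logarithms, a gap $\varepsilon$ therefore costs $\sum_i r_i/\varepsilon$ current labels and $d\prod_i(r_i/\varepsilon)$ historical labels. Neither cost depends on the number of combinations.

## 4 METHODOLOGY

The upper bound follows from a discriminative learner that never models the distribution of images.

### 4.1 Learning a Prior over Decisions

Let $\mathcal H$ be an inner-product space of logit functions with $\mathbb E_{P_\omega}f(X)^2\le\|f\|^2$ in every world. Write $\sigma$ for the logistic function and $\mathcal R_\omega$ for expected log loss. We make three assumptions.

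1. In each world, $\mathcal R_\omega$ has a minimizer $\beta_\omega$ over $\mathcal H$, with $\|\beta_\omega\|\le B$.
2. There are subspaces $V_i(\omega_{-i})$ of dimension at most $r_i$ with $\mathbb E_\nu\operatorname{dist}^2(\beta_\omega,V_i(\omega_{-i}))\le\alpha_i$.
3. The spaces $V_1(\omega_{-1})$ belong to a known finite set $\mathcal V$ of subspaces of dimension at most $r_1$, with $|\mathcal V|\ge2$.

For example, $\mathcal V$ may contain the spans of the outputs of all finite-precision networks with a given architecture. The spaces $V_2,\dots,V_k$ need not come from any restricted class.

Appendix D constructs a finite library of priors $(q_s)_{s\in\mathcal S}$ before any data are seen. For a window $D$, set

$$p_s(D)=\int\prod_{(x,y)\in D}\sigma(yf(x))\,q_s(df).$$

From past windows $D_1,\dots,D_T$, the learner retains one prior:

$$w_t(s)\propto\prod_{u\le t}p_s(D_u),\qquad \widehat q=\frac1T\sum_{t=0}^{T-1}\sum_s w_t(s)\,q_s. \tag{6}$$

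### 4.2 Detection

In the current world, the learner computes the Bayesian predictive probability under $\widehat q$ after each of the first $0,1,\dots,n-1$ examples. Its output $\widehat\eta(x)$ is their average.

### 4.3 Statistical Guarantee

**Theorem 3 (Distribution-free adaptation).** *There is a library depending only on $\mathcal H,\mathcal V,(r_i),B,n,T$ such that every environment satisfying Assumptions 1–3 has*

$$\mathbb E[\mathcal R_\omega(\widehat\eta)-\mathcal R_\omega(\beta_\omega)]\le3\sum_i\alpha_i+\frac6n\sum_i r_i\log\Big(e+\frac{nB^2}{r_i}\Big)+6k^2B^2\Big(\frac{r_2\cdots r_k\log|\mathcal V|}{B^2nT}\Big)^{1/k}. \tag{7}$$

The approximation errors add, and the learner need not know them. The representation cost $\log|\mathcal V|$ enters the product once, whatever the length of the chain.

## 5 SHARPNESS AND SCOPE

**Labels.** Corollary 1 uses order $\sum_i n_i/\varepsilon$ labels for an additional gap $\varepsilon$. This cannot be improved in general, even with nearly perfect single-stage learners.

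**Proposition 1 (The accuracy factor is necessary).** *Let $k\ge2$ and $\varepsilon,\alpha\in(0,1)$. Some unit-signal environment admits single-stage learners with finite histories, label counts $n_i$, and gaps at most $\alpha$, while every joint learner with $n\le\sum_i n_i/(18\varepsilon)$ has expected gap at least $\varepsilon/320$, for every $T$.*

**History.** Take $d=n$ large. By Equation 4 with $k=1$, stage $i$ alone reaches a small gap $\varepsilon$ with $O((r_i/\varepsilon)\log n)$ past windows. By Equation 5, the joint problem needs at least $\prod_i(cr_i/\varepsilon)$. The product of histories is thus unavoidable.

**What to retain.** A *moment-memory learner* retains only the exact span of all contrasts, the population within-class covariance, and the population class-wise first and second moments pooled over worlds. It may use them and the current window in any way.

**Proposition 2 (Pooled moments are exponentially worse).** *For unit-signal environments with $d=r^k$ and stage ranks at most $r$, every moment-memory learner with $n\le r^k/4$ has worst-case expected gap at least $1/40$.*

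For $k\ge2$, Theorem 2 reaches any fixed gap on the same class with $O(kr\log k)$ labels and finite history.

**Dependence.** Some independence is needed. If $\omega_1=\omega_2$ always, any family of worlds can be placed on the diagonal, with one default world elsewhere. Both stage ranks are then at most two, but they constrain nothing. If the law of $\omega$ has density at most $M$ with respect to a product law satisfying Assumptions 1–3, Equation 7 holds after multiplication by $M$ (Appendix D.3).

**Computation.** Our learners come from minimax arguments and are not efficient. For $k\ge3$, the class in Theorem 2 contains tensor PCA, where a gap between statistical and computational limits is widely conjectured (Montanari & Richard, 2014).

## 6 CONCLUSION

When stages vary independently, adaptation to each stage separately implies adaptation to all of them together. Joint changes are cheap in current labels and expensive in history. A learned prior over decisions attains both costs, while a shared space with pooled moments can miss the first exponentially. We leave open whether the logarithms and the factor $k^2$ in Equation 4 are needed.

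## A THE COMPOSITION ARGUMENT

We build a small random *sketch* of the environment. Given this sketch, an observation carries little further information about its world. The sketch is only a proof device, and the learner never sees it.

### A.1 Replacing Side Information by Exchangeable Copies

Let $(\vartheta_j,A_j,c_j)_{j\ge0}$ be an exchangeable sequence. Given the whole sequence, let the $Z_j$ be independent outputs of one channel with inputs $\vartheta_j$.

If $(W,W')$ is conditionally independent of $Z_0$ given $\vartheta_0$, then

$$I(\vartheta_0;Z_0\mid W)=I(W';Z_0\mid W)+I(\vartheta_0;Z_0\mid W,W'). \tag{8}$$

Both sides equal $I(\vartheta_0,W';Z_0\mid W)$. In particular, extra conditioning of this kind cannot increase $I(\vartheta_0;Z_0\mid\cdot)$.

Suppose next that $(W,W')$ is independent of all outputs given the inputs, and that each $W_l$ is a function of $W$. The chain rule and two uses of Equation 8 give

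$$I(W';Z_1,\dots,Z_j\mid W)\le\sum_{l=1}^jI(\vartheta_l;Z_l\mid W,Z_1,\dots,Z_{l-1})\le\sum_{l=1}^jI(\vartheta_l;Z_l\mid W_l). \tag{9}$$

**Lemma 1 (Replacement).** *Suppose that $c_j$ takes at most $e^\ell$ values, and let $h=I(\vartheta_0;Z_0\mid A_0)$. Fix integers $m,p\ge1$. For $0\le j\le m$ and $0\le t<p$, define*

$$F_{jt}=(A_1,\dots,A_j,A_{m+1},\dots,A_{m+t}),\qquad O_j=(c_l,Z_l)_{1\le l\le j},$$

$$J_{jt}=I(A_0;Z_0\mid c_0,O_j,F_{jt}).$$

*Then, for every such $j$,*

$$I(\vartheta_0;Z_0\mid A_1,\dots,A_{m+p})\le\Big(1+\frac mp\Big)(h+\ell)+\frac1p\sum_{t<p}J_{jt}.$$

*Proof.* For each $t$, Equation 8 bounds the left side by

$$I(\vartheta_0;Z_0\mid F_{jt})\le h+I(A_0;Z_0\mid F_{jt}).$$

Adjoining $O_j$ and $c_0$ to $Z_0$ and using the chain rule gives

$$I(A_0;Z_0\mid F_{jt})\le I(A_0;O_j\mid F_{jt})+\ell+J_{jt}.$$

Exchange the indices $0$ and $m+t+1$ in the first term on the right. Its sum over $t$ then telescopes:

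$$\sum_{t<p}I(A_0;O_j\mid F_{jt})=I(A_{m+1},\dots,A_{m+p};O_j\mid A_1,\dots,A_j)\le j\ell+jh.$$

Here $c_1,\dots,c_j$ contribute at most $j\ell$. Given them, the outputs contribute at most $jh$, by Equation 9 with $W_l=A_l$. Average over $t$ and use $j\le m$. □

### A.2 Nested Sketches

Draw $\mathcal E$ from a finitely supported prior and then draw $\omega\sim\nu$. Set $\vartheta=(\mathcal E,\omega)$, and let $Z$ be its channel output. Write $\omega_{>i}=(\omega_{i+1},\dots,\omega_k)$.

Start with an object $S_1(\omega_{>1})$ generated from $(\mathcal E,\omega_{>1})$ and fresh randomness. Fix integers $m_2,\dots,m_k\ge1$. Define $S_i(\omega_{>i})$ to be a list of $(k+1)m_i$ independent copies of $S_{i-1}(\omega_i',\omega_{>i})$, each with a fresh $\omega_i'\sim\nu_i$.

The final sketch $S_k$ contains $\prod_{i\ge2}(k+1)m_i$ copies of $S_1$. **Given $\mathcal E$, it is independent of $\omega$.** Put

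$$h_i=I(\vartheta;Z\mid S_i(\omega_{>i})).$$

To compare $h_i$ with $h_{i-1}$, keep $(\mathcal E,\omega_{-i})$ common and redraw stage $i$ independently for $j=0,1,2,\dots$. Call the results $\vartheta_j$. Let $A_j$ be a fresh copy of $S_{i-1}$ at the $j$th world, and let $c_j$ be a fixed function of $\vartheta_j$.

These tuples are i.i.d. given $(\mathcal E,\omega_{-i})$. Because $\nu$ is a product law, $(\vartheta_0,Z_0,A_0)$ has the law of $(\vartheta,Z,S_{i-1})$. Replacing $A_0$ by $A_1,\dots,A_{(k+1)m_i}$ gives the law of $(\vartheta,Z,S_i)$. Lemma 1 with $m=m_i$ and $p=km_i$ yields

$$h_i\le\Big(1+\frac1k\Big)(h_{i-1}+\ell)+\frac1{km_i}\sum_{t<km_i}J_{jt},\qquad 0\le j\le m_i. \tag{10}$$

Iterating this inequality loses a factor of at most $(1+1/k)^{k-1}<3$.

## B PROOF OF THEOREM 1

Let the channel output be a window from $P_\omega$.

**Single-stage learners bound information.** Let $O$ contain the $T_i$ past windows of the stage-$i$ problem. Split the current window into its first $n_i$ examples $Z'$ and the rest $Z''$.

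Mutual information is at most the expected divergence to any reference law that depends only on the conditioning variables. Use $Q^{n_i}$ for $Z'$, and use $\widehat P_i^{\,n-n_i}$ for $Z''$ given $(O,Z')$. This gives

$$I(\vartheta;Z\mid O)\le bn_i+n\alpha_i. \tag{11}$$

**Composition.** Let $S_1$ consist of $T_1$ past windows of the stage-1 problem. Then $h_1\le bn_1+n\alpha_1$.

For $i\ge2$, use Equation 10 with constant $c_j$, with $\ell=0$, and with $j=m_i=T_i$. By Equations 8 and 11,

$$J_{jt}\le I(\vartheta_0;Z_0\mid O_j)\le bn_i+n\alpha_i.$$

Hence $h_k\le3\sum_i(bn_i+n\alpha_i)$.

The sketch contains $N=(k+1)^{k-1}\prod_iT_i$ windows. Comparing its law with $Q^{Nn}$ and using convexity gives $I(\mathcal E;S_k)\le Nnb$.

Now draw $T$ worlds independently from $\nu$, with inputs $\vartheta^{1:T}$ and windows $Z^{1:T}$. Given $\mathcal E$, they are independent of $S_k$. By Equation 9,

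$$\begin{aligned}I(\vartheta^{1:T};Z^{1:T})&\le I(\mathcal E;S_k)+I(\vartheta^{1:T};Z^{1:T}\mid S_k)\\&\le Nnb+3T\sum_i(bn_i+n\alpha_i)=:\Gamma.\end{aligned}$$

**Removing the prior.** We use Kemperman's theorem (Kemperman, 1974; Polyanskiy & Wu, 2025, Chapter 5):

*If a channel has mutual information at most $\Gamma<\infty$ for every input law in a convex set, then one output law $Q^*$ satisfies $\mathbb E\,\mathrm{KL}(P_{\text{output}\mid\text{input}}\|Q^*)\le\Gamma$ for every input law in that set.*

Apply it to the laws of $(P_{\omega^1},\dots,P_{\omega^T})$ induced by finitely supported priors. This set is convex and contains the law induced by each single environment.

By the chain rule, the divergence to $Q^*$ is a sum of $nT$ predictive divergences. Each term conditions on $t<T$ complete windows and $j<n$ examples from the next window. Since windows are i.i.d. given the environment, that next window can be replaced by the current one.

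Let $\widehat P$ be the average of these $nT$ predictive laws. Convexity gives $\mathbb E\,\mathrm{KL}(P_\omega\|\widehat P)\le\Gamma/(nT)$, which is Equation 1. □

## C AUROC, LOG LOSS, AND ESTIMATION

Let $\eta(x)=P(y=1\mid x)$. Let $X,X'$ be independent draws from the marginal, and write $\eta=\eta(X)$ and $\eta'=\eta(X')$. For a score $f$, let $\psi$ equal $1$, $\frac12$, or $0$ according to whether $f(X)$ is greater than, equal to, or less than $f(X')$.

Symmetrizing $\mathrm{AUROC}(f)=4\mathbb E[\eta(1-\eta')\psi]$ gives $\frac12+2\mathbb E[(\eta-\eta')\psi]$. Therefore

$$\operatorname{Gap}(f)=2\,\mathbb E\big[|\eta-\eta'|\,\big|\psi-\mathbf 1\{\eta>\eta'\}\big|\big]. \tag{12}$$

The next lemma is the standard plug-in argument; see Clémençon & Robbiano (2011).

**Lemma 2 (Log loss controls AUROC).** *Suppose that $\widehat\eta$ has excess log loss $\Delta$ relative to $\eta$. Then $\operatorname{Gap}(\widehat\eta)\le\sqrt{8\Delta}$. In the Gaussian worlds of Section 3.3, $\operatorname{Gap}(\widehat\eta)\le C_\kappa\Delta$.*

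*Proof.* Put $\delta=|\widehat\eta(X)-\eta(X)|$, and define $\delta'$ likewise. Pinsker's inequality gives $\mathbb E\delta^2\le\Delta/2$. A pair contributes to Equation 12 only if $|\eta-\eta'|\le\delta+\delta'$. Thus the gap is at most $4\mathbb E\delta\le\sqrt{8\Delta}$.

Suppose that $\eta'$ has density at most $M$. Using $\delta+\delta'\le2\max\{\delta,\delta'\}$ and symmetry,

$$\operatorname{Gap}(\widehat\eta)\le4\,\mathbb E\big[2\delta\,\mathbf 1\{|\eta-\eta'|\le2\delta\}\big]\le32M\,\mathbb E\delta^2\le16M\Delta.$$

In a Gaussian world, put $s^2=\theta^\top\Sigma^{-1}\theta\in[\kappa^{-3},\kappa^3]$. The density $g$ of the log-odds is an equal mixture of $\mathcal N(\pm2s^2,4s^2)$. The density of $\eta'$ at $\sigma(u)$ is $g(u)/\sigma'(u)\le4e^{|u|}g(u)$, which is bounded in terms of $\kappa$. □

The converse uses the view of AUROC as a pair-ordering test, as in Anonymous (2027, Lemma 3).

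**Lemma 3 (A score determines an estimate).** *Every score $f$ determines a unit vector $\widehat\theta$ such that $\|\widehat\theta-\theta\|^2\le40\operatorname{Gap}_\theta(f)$ in every unit-signal world.*

*Proof.* Change measure in Equation 12 so that $X,X'$ are standard normal, and put $z=X-X'$. Then

$$\operatorname{Gap}_\theta(f)=e^{-1}\,\mathbb E\big[|\sinh(\theta^\top z)|\,\big|\psi-\mathbf 1\{\theta^\top z>0\}\big|\big].$$

Let $\theta,\theta'$ be unit vectors at angle $\phi$. The signs of $\theta^\top z$ and $\theta'^\top z$ differ on two planar wedges of angle $\phi$. There the two integrands sum to at least $\min\{|\theta^\top z|,|\theta'^\top z|\}$. The planar radius of $z$ has mean $\sqrt\pi$, so

$$\operatorname{Gap}_\theta(f)+\operatorname{Gap}_{\theta'}(f)\ge\frac{\sqrt\pi}{e}\cdot\frac4{2\pi}\int_0^{\phi/2}\sin u\,du\ge\frac{\|\theta-\theta'\|^2}{20}.$$

The last step uses $\|\theta-\theta'\|^2\le8(1-\cos(\phi/2))$ and $4e\sqrt\pi<20$.

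The gap is continuous on the sphere. Take $\widehat\theta$ to be a measurable minimizer and apply the inequality with $\theta'=\widehat\theta$. □

**Proof of Corollary 1.** Lemma 3 converts each single-stage score into a unit-signal law at divergence $\|\widehat\theta-\theta\|^2/2$, whose expectation is at most $20\alpha_i$. Apply Theorem 1 with $b=1/2$, taking $Q$ to be the law with $\theta=0$. The excess log loss of the conditional probability under $\widehat P$ is at most $\mathrm{KL}(P_\omega\|\widehat P)$. Lemma 2 completes the proof. □

## D PROOFS OF THE UPPER BOUNDS IN THEOREMS 2 AND 3

### D.1 Information Given a Sketch of Subspaces

Let $\mathcal H_0$ be the finite-dimensional span of $\mathcal V$. In Sections D.1 and D.2, assume that every $\beta_\omega$ and $V_i$ lies in $\mathcal H_0$. Section D.3 removes this assumption.

Treat the maps $V_i$ as part of the environment, and let $\alpha_i(\mathcal E)$ be the actual approximation errors. Under a prior, write $\bar\alpha_i=\mathbb E\,\alpha_i(\mathcal E)$.

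Use the auxiliary channel $Z=\sqrt n\,\beta_\omega+\xi$, where $\xi$ is standard normal on $\mathcal H_0$. Let $S_1=V_1(\omega_{>1})$, and set $m_i=ar_i$ for an integer $a\ge1$. The sketch $S_k$ takes values in a finite set $\mathcal S$ with

$$\log|\mathcal S|=((k+1)a)^{k-1}\,r_2\cdots r_k\log|\mathcal V|. \tag{13}$$

**Coordinates along one stage.** Fix $i$. Let $U$ be an orthonormal basis matrix of $V_i(\omega_{-i})$, chosen as a function of that space and padded with zeros to $r_i$ columns.

Round $U^\top\beta_\omega$ to a point $c$ of a $\sqrt{r_i/n}$-net of the radius-$B$ ball. The net lies in the ball and has log-size at most $\ell_i=r_i\log(1+2B\sqrt{n/r_i})$. Then

$$\beta_\omega=Uc+\rho,\qquad \mathbb E\|\rho\|^2\le\bar\alpha_i+r_i/n.$$

For $i=1$, the sketch determines $U$. Reveal $c$ and compare $Z$ with $\mathcal N(\sqrt n\,Uc,I)$ to obtain

$$h_1\le\ell_1+\tfrac12(n\bar\alpha_1+r_1).$$

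**A martingale bound on $J_{jt}$.** For $i\ge2$, all worlds $\vartheta_j$ in Section A.2 share the same $U$. Let $c_j$ be their rounded coordinates. For a $\sigma$-field $\mathcal G$, define

$$v(\mathcal G)=\mathbb E\big\|\mathbb E[U\mid\mathcal G]\big\|_F^2\in[0,r_i].$$

If $\mathcal G_1\subseteq\mathcal G_2$, then

$$\mathbb E\big\|\mathbb E[U\mid\mathcal G_2]-\mathbb E[U\mid\mathcal G_1]\big\|_F^2=v(\mathcal G_2)-v(\mathcal G_1).$$

Write $v_{jt}$ for the value of $v$ on the $\sigma$-field generated by $(O_j,F_{jt})$.

Fix $j<m_i$. With fresh standard normal noise $\xi'$, put

$$Z^\tau=\sqrt{\tau/n}\,Z_0+\sqrt{1-\tau/n}\,\xi',\qquad0\le\tau\le n.$$

This is $\sqrt\tau\beta_0$ plus standard normal noise. Let $\mathcal G_1$ be generated by $(c_0,O_j,F_{jt},Z^\tau)$, and let $\mathcal G_2$ also include $A_0$.

For any $W$ such that $(\beta_0,W)$ is independent of the noise, the I-MMSE identity (Guo et al., 2005) states that

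$$I(\beta_0;Z_0\mid W)=\frac12\int_0^n\mathbb E\big\|\beta_0-\mathbb E[\beta_0\mid W,Z^\tau]\big\|^2d\tau.$$

Apply it with and without $A_0$ and subtract. Equation 8 and orthogonality give

$$J_{jt}=\frac12\int_0^n\mathbb E\big\|\mathbb E[\beta_0\mid\mathcal G_2]-\mathbb E[\beta_0\mid\mathcal G_1]\big\|^2d\tau.$$

Substitute $\beta_0=Uc_0+\rho_0$. The vector $c_0$ is $\mathcal G_1$-measurable and has norm at most $B$. The integrand is therefore at most

$$2B^2\,[v(\mathcal G_2)-v(\mathcal G_1)]+2\,\mathbb E\|\rho_0\|^2.$$

We have $v(\mathcal G_1)\ge v_{jt}$. Also, $\mathcal G_2$ is contained in the $\sigma$-field generated by $(O_j,F_{jt},A_0,c_0,Z_0,\xi')$. Dropping the independent $\xi'$ and exchanging the indices $0$ and $j+1$ gives $v(\mathcal G_2)\le v_{j+1,t}$. Hence

$$J_{jt}\le nB^2(v_{j+1,t}-v_{jt})+n\bar\alpha_i+r_i.$$

The increments telescope, so their average over $j<m_i$ is at most $r_i/m_i=1/a$. This bound involves no ambient dimension, which is why $V_2,\dots,V_k$ can be arbitrary.

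Average Equation 10 over $j<m_i$ and iterate over $i$. The inequality $e(1+2x)\le(e+x^2)^2$ gives $\ell_i+r_i\le2r_i\log(e+nB^2/r_i)$. We obtain $h_k\le\mathbb E\,H(\mathcal E)$, where

$$H(\mathcal E)=6\sum_ir_i\log\Big(e+\frac{nB^2}{r_i}\Big)+3n\sum_i\alpha_i(\mathcal E)+\frac{3nB^2(k-1)}a. \tag{14}$$

### D.2 One Library for All Environments

For a law $q$ on the radius-$B$ ball of $\mathcal H_0$, define

$$L(q,\beta)=-\log\int e^{-n\|f-\beta\|^2/8}\,q(df)\ge0.$$

If $\beta\sim q$, then $\mathbb E\,L(q,\beta)\le I(\beta;Z)$ (Haussler & Opper, 1997). To see this, let $\varphi_f$ be the density of $\mathcal N(\sqrt n f,I)$. The divergence from the posterior to the law proportional to $\sqrt{\varphi_f(Z)}\,q(df)$ is nonnegative, so

$$I(\beta;Z)\ge-\mathbb E\log\int\sqrt{\varphi_f(Z)/\varphi_\beta(Z)}\,q(df).$$

Jensen's inequality over $Z$ given $\beta$ proves the claim.

For any finitely supported prior on environments, take $q_s$ to be the conditional law of $\beta_\omega$ given $S_k=s$. Then

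$$\mathbb E\big[L(q_{S_k},\beta_\omega)-H(\mathcal E)\big]\le h_k-\mathbb E\,H(\mathcal E)\le0.$$

The set of libraries $(q_s)_{s\in\mathcal S}$ is convex and weakly compact. For each environment, the expression $\mathbb E_{\mathcal E}L(q_{S_k},\beta_\omega)-H(\mathcal E)$ is convex and continuous in the library.

By the minimax theorem, for any finite set of environments, some library makes all these expressions nonpositive. By compactness, one library does so for all environments. Fix this library.

Within an environment, $S_k$ is independent of $\omega$. Thus **every environment has an index $s^*$ with**

$$\mathbb E_\nu\,L(q_{s^*},\beta_\omega)\le H(\mathcal E). \tag{15}$$

### D.3 Proof of Theorem 3

**Projection.** For a general environment, project $\beta_\omega$ and the $V_i$ onto $\mathcal H_0$. Let $\zeta$ be the mean squared norm of the discarded part of $\beta_\omega$.

Projection lowers $\alpha_1(\mathcal E)$ by exactly $\zeta$ and does not increase the other errors. It therefore lowers $H(\mathcal E)$ by at least $3n\zeta$. Restoring the discarded part raises $\mathbb E L$ by $n\zeta/8$. So Equation 15 holds in general.

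**One window.** Write $p_f(D)=\prod_{(x,y)\in D}\sigma(yf(x))$. The logistic loss has second derivative at most $1/4$, and $\beta_\omega$ is a stationary point. Hence

$$\mathcal R_\omega(f)-\mathcal R_\omega(\beta_\omega)\le\|f-\beta_\omega\|^2/8.$$

Let $\widetilde q(df)\propto e^{-n\|f-\beta_\omega\|^2/8}q_s(df)$. Jensen's inequality gives

$$\mathbb E_D\log\frac{p_{\beta_\omega}(D)}{p_s(D)}\le\frac n8\int\|f-\beta_\omega\|^2\,\widetilde q(df)+\mathrm{KL}(\widetilde q\|q_s)=L(q_s,\beta_\omega). \tag{16}$$

**All windows.** Let $D$ be the current window. Convexity, the chain rule within $D$, and convexity again give

$$n\,\mathbb E[\mathcal R_\omega(\widehat\eta)-\mathcal R_\omega(\beta_\omega)]\le\frac1T\sum_{t=0}^{T-1}\mathbb E\log\frac{p_{\beta_\omega}(D)}{\sum_sw_t(s)p_s(D)}.$$

In term $t$, replace the current world and window by those of $D_{t+1}$. This does not change the expectation. The denominators now multiply to

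$$\frac1{|\mathcal S|}\sum_s\prod_{t=1}^Tp_s(D_t)\ge\frac1{|\mathcal S|}\prod_{t=1}^Tp_{s^*}(D_t).$$

Equations 15 and 16 bound the excess risk by

$$\frac{H(\mathcal E)}n+\frac{\log|\mathcal S|}{nT}. \tag{17}$$

**Choosing the sketch size.** Put

$$x=\Big(\frac{r_2\cdots r_k\log|\mathcal V|}{B^2nT}\Big)^{1/k}.$$

If $(k+1)x\le1$, take $a=\lfloor1/((k+1)x)\rfloor$. Then $(k+1)a\le1/x$ and $1/a\le2(k+1)x$. By Equations 13 and 14, the terms of Equation 17 that involve $a$ sum to

$$\frac{3B^2(k-1)}a+B^2x^k((k+1)a)^{k-1}\le6(k^2-1)B^2x+B^2x\le6k^2B^2x.$$

Otherwise, use the library containing only the point mass at zero. Its excess risk is at most $B^2/8\le6k^2B^2x$. This proves Equation 7. □

If the world law has density at most $M$ with respect to $\nu$, nonnegativity of $L$ multiplies Equation 15 by at most $M$. The later steps do not use independence of the stages. This proves the extension in Section 5.

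### D.4 The Upper Bound in Theorem 2

Let $\mathcal H$ consist of the affine functions $w^\top x+w_0$, with squared norm $(1+\kappa+4\kappa^2)(\|w\|^2+w_0^2)$. This norm dominates the $L^2$ norm in every world.

The true log-odds $2\theta_\omega^\top\Sigma_\omega^{-1}(x-\mu_\omega)$ lies in $\mathcal H$ and has norm at most some $B=B(\kappa)\ge1$. Adding the constant function to the spans in Equation 3 gives exact spaces $V_i$ of dimension at most $r_i+1$.

Cover the operator-norm unit ball of $(d+1)\times(r_1+1)$ matrices at precision $1/(B\sqrt n)$. Let $\mathcal V$ contain the column spaces of the covering matrices, together with the zero space. Then $\log|\mathcal V|\le C_\kappa\,dr_1\log(en)$. Replacing $V_1$ by a nearby member of $\mathcal V$ costs $\alpha_1\le1/n$.

Apply Theorem 3, the bound $\prod_i(r_i+1)\le2^kR$, and Lemma 2. This gives Equation 4. □

## E PROOFS OF THE LOWER BOUNDS

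All worlds in this appendix are unit-signal worlds. A labeled example is then equivalent to $yX\sim\mathcal N(\theta,I)$. By Lemma 3, it suffices to bound the squared error in estimating $\theta$ and divide by 40.

Let $c_0>0$ be the minimum mean squared error for a uniform sign observed in Gaussian noise at signal-to-noise ratio 3. Write $e_j$ for standard basis vectors.

### E.1 The Lower Bound in Theorem 2

**Current labels.** Put $p=\min\{\sum_i(r_i-1),\,d-1\}$ and $\gamma^2=1/\max\{n,p\}$. Distribute $p$ independent uniform signs $\epsilon_j$ among the stages, giving at most $r_i-1$ to stage $i$. Set

$$\theta=\sqrt{1-p\gamma^2}\,e_1+\gamma\sum_{j=1}^p\epsilon_je_{j+1}.$$

The stage ranks are at most $r_i$. This is one fixed environment, so history is independent of the current signs.

Each sign is observed at signal-to-noise ratio $n\gamma^2\le1$. The squared error is therefore at least

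$$c_0\,p\gamma^2=c_0\min\{1,p/n\}\ge\frac{c_0}2\min\Big\{1,\sum_ir_i/n\Big\}.$$

The last step uses $r_i\ge2$ and $d\ge\max\{n,2\}$.

**History.** Put $R'=\prod_i(r_i-1)\ge2^{-k}R$ and $G=\lceil(nT/(dR'))^{1/k}\rceil$. Let $\omega_i=(z_i,j_i)$ be uniform on $\mathbb Z_G\times\{1,\dots,r_i-1\}$. Call a world *active* if $\sum_iz_i=0$ in $\mathbb Z_G$.

Draw a random environment as follows. Inactive worlds have $\theta=e_1$. Active worlds have independent contrasts, uniform on $\{\pm d^{-1/2}\}^d$. Along stage $i$, exactly $r_i-1$ worlds are active, so its rank is at most $r_i$.

Reveal all world indices to the learner. The current world is active with probability $1/G$. Given that world, its expected number of past occurrences is $T/(G^kR')\le d/n$. With probability at least $1/2$, it has occurred at most $2d/n$ times.

On this event, at most $n+2d\le3d$ examples depend on the current contrast. Each of its signs is then observed at signal-to-noise ratio at most 3. The expected squared error is at least

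$$\frac{c_0}{2G}\ge\frac{c_0}8\min\Big\{1,\Big(\frac{dR}{nT}\Big)^{1/k}\Big\}.$$

Taking the larger of the two bounds proves Equation 5. □

### E.2 Proof of Proposition 1

Take an integer $G\ge\max\{16,2/\alpha\}$, and let each $\omega_i$ be uniform on $\mathbb Z_G$. In $\mathbb R^G\oplus\mathbb R^{G^k}$, set

$$\theta_\omega=\big(\sqrt{1-\varepsilon}\;e_{\omega_1+\cdots+\omega_k},\ \sqrt\varepsilon\;e_\omega\big).$$

**One stage.** Different values of $\omega_{-i}$ give different means of $yX$ across past windows. A finite history therefore identifies $\omega_{-i}$ with error probability at most $1/G$.

The remaining $G$ contrasts are orthonormal. With $n_i=\lceil8\log G\rceil$ examples, maximum likelihood errs with probability at most $Ge^{-n_i/4}\le1/G$. The expected gap is at most $2/G\le\alpha$.

**All stages.** History is independent of the current world. Reveal $\sum_i\omega_i$. This leaves $G^{k-1}$ equally likely contrasts at mutual squared distance $2\varepsilon$. The current window carries at most $n\varepsilon/2$ nats about them.

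Since $\sum_in_i\le18(k-1)\log G$, the assumption on $n$ gives $n\varepsilon\le(k-1)\log G$. By Fano's inequality, the contrast nearest to any estimate is wrong with probability at least

$$1-\frac{n\varepsilon/2+\log2}{(k-1)\log G}\ge\frac14.$$

On that event, the squared error is at least $\varepsilon/2$. The expected gap is thus at least $\varepsilon/320$. □

### E.3 Proof of Proposition 2

Let $\omega_i$ be uniform on $\{\pm e_1,\dots,\pm e_r\}$. For an orthogonal matrix $O$ of size $d=r^k$, set

$$\theta_\omega=O(\omega_1\otimes\cdots\otimes\omega_k).$$

Every stage rank is $r$. The contrasts span $\mathbb R^d$, have mean zero, and have second moment $I/d$. The within-class covariance is $I$. The retained memory is therefore the same for every $O$.

Draw $O$ from Haar measure. The current contrast is then uniform on the sphere. For any unit estimate $\widehat\theta$, we have $I(\theta;\widehat\theta)\le n/2$. Also, $\mathbb E\,e^{\lambda u^\top\theta}\le e^{\lambda^2/(2d)}$ for every fixed unit vector $u$. The variational formula for relative entropy gives

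$$\lambda\,\mathbb E\,\widehat\theta^\top\theta\le\frac n2+\frac{\lambda^2}{2d}.$$

Taking $\lambda=\sqrt{nd}$ yields $\mathbb E\,\widehat\theta^\top\theta\le\sqrt{n/d}\le1/2$. Hence $\mathbb E\|\widehat\theta-\theta\|^2\ge1$, and Lemma 3 completes the proof. □
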